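# Necessary and sufficient conditions for the consistency of B-spline regression estimates under general censorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the truncated least squares B-spline estimate is consistent in the general censorship model, where a response $Y$ is observed with a known positive probability $g(Y)$. Assume the usual mesh condition on the knots. Let $\beta_n\to\infty$ be the truncation level, and let $d_n\ge\log n$ be the number of knot intervals plus the degree, or a bound for this sum when it depends on the data. For each $g$ we give a necessary and sufficient condition for almost sure $L_2$ convergence under all laws with $\mathbf EY^2<\infty$. If $g$ is bounded away from zero, in particular for complete data, the condition is $d_n\beta_n^2/n\to0$ for any given sequence of deterministic knots. It is $d_n\beta_n^2\log\beta_n/n\to0$ if convergence is required for all data-dependent knots. For bounded responses $d_n=o(n)$ suffices, with no lower bound on $g$. The main tool is a lower bound for empirical Gram matrices that holds for every distribution and every finite-dimensional function space. It has no logarithmic factor, and its leading constant is optimal.

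*Key words and phrases.* Least squares regression, B-spline, censored data, universal consistency, Gram matrix.

## 1. Introduction

Stone [21] showed that a regression function can be estimated consistently under the sole assumption $\mathbf EY^2<\infty$. For local averaging estimates, exact conditions for consistency have long been available; see [21] and Devroye and Krzyżak [7]. For least squares splines, the standard conditions of Kohler [11] and Györfi et al. [9, Chapter 14] are only sufficient. With at most $K_n$ knot intervals, degree at most $M_n$ and truncation level $\beta_n$, the latter require
$$
(K_nM_n+M_n^2)\,\beta_n^4\log n/n\to0. \tag{1.1}
$$

Kohler et al. [12] carried this theory over to right censoring. Kebabi et al. [10] treated the twice censored model of Patilea and Rolin [18]. These models, and the doubly censored model of Turnbull [23], are cases of the general model of Boukeloua and Messaci [4], described by the probability $g(y)$ that a response $y$ escapes censoring. In that model, Laroussi [14] proved that the B-spline estimate with weights $1/g$ converges almost surely. The assumptions include (1.1), a bounded response and a positive lower bound on $g$.

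We find the exact conditions. In the setting of [14], (1.1) can be replaced by $K_n+M_n=o(n)$, which cannot be weakened, and the lower bound on $g$ can be dropped. For unbounded responses, under the mesh condition and with at least $\log n$ parameters, we obtain equivalence theorems for every $g$. To our knowledge they are new even for complete data.

The main difficulty is to pass from the empirical norm to the $L_2$ norm without any loss and without assumptions on the design. Covering numbers lose a logarithm [9, Chapter 11], and so do matrix Chernoff bounds (Cohen et al. [5]). The bounds of Srivastava and Vershynin [20], Koltchinskii and Mendelson [13] and Oliveira [17] have no logarithm. However, they need moment or small ball conditions, whose constants deteriorate for localized functions such as B-splines. Mourtada et al. [16], following Forster and Warmuth [8], removed the logarithm from the *expected* risk of truncated least squares by a leave-one-out argument. Theorem 3.4 below needs no assumption on the distribution, holds for all functions of the space at once, and has an exponential tail.

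Several earlier ideas enter its proof. The matrix potential is in the spirit of the barrier method of Batson et al. [2] and of [20]. Downweighting a small part of the population appears in Cohen et al. [6]. The use of exchangeability follows [8, 16], and the pairing of a forward with a reverse martingale is due to Aden-Ali et al. [1]. The new step is to let a concave maximization choose the weights from the sample.

Section 2 defines the model and the estimator. Section 3 contains the results and their proofs. Section 4 makes the conditions explicit for right and mixed censorship.

## 2. B-spline estimator

Let $K,M\ge1$ and $t_{-M}\le\dots\le t_{K+M}$, with $t_0<t_K$ and no knot repeated more than $M+1$ times. Let $B_{-M},\dots,B_{K-1}$ be the B-splines of degree $M$, restricted to $[t_0,t_K)$ and set to zero elsewhere. Their span is $S_{t,M}$. We use two standard facts [3, Chapters IX–XI].

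* **(S1)** On a nonempty interval $[t_k,t_{k+1})$, $0\le k<K$, only $B_{k-M},\dots,B_k$ are nonzero. There they are nonnegative, sum to one and span the polynomials of degree at most $M$.
* **(S2)** For $f\in S_{t,M}$, the line splits into at most $K+M+2$ intervals on which $f$ is monotone.

To see (S2), cut $[t_0,t_K)$ at the knots of multiplicity $M+1$. Each B-spline lives on at most one piece. On a piece carrying $\nu$ of them, $f$ is continuous and $f'$ is a combination of fewer than $\nu$ B-splines of degree $M-1$. A spline has no more sign changes than its coefficient sequence, so this piece splits into at most $\nu$ intervals of monotonicity.

Let $X$ be a real covariate with law $\mu$. Let $Y$ take values in a given Borel set $\mathcal Y\subset\mathbb R$, and put $r(x)=\mathbf E(Y\mid X=x)$. We observe i.i.d. copies $(X_i,Z_i,\delta_i)$, $i\le n$, of $(X,Z,\delta)$, where $Z=Y$ if $\delta=0$ and
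$$
\mathbf P(\delta=0\mid X,Y)=g(Y),\qquad g:\mathcal Y\to(0,1].
$$
As in [14], $g$ is known; see Remark 3.9 for estimated $g$. The weight $W=1_{\{\delta=0\}}/g(Y)$ satisfies $\mathbf E(W\mid X,Y)=1$. For functions of $(X,Y)$, let $\|\cdot\|$ be the $L_2$ norm, and put
$$
\langle f,h\rangle_n=\frac1n\sum_{i=1}^nW_i\,(fh)(X_i,Y_i),\qquad \|f\|_n^2=\langle f,f\rangle_n .
$$

A *rule* chooses $K$, $M$ and the knots for each $n$, possibly from the data. Write $S_n$ for the resulting space. The estimator is
$$
\tilde r_n\in\arg\min_{f\in S_n}\|Y-f\|_n,\qquad r_n=\mathbb T_{\beta_n}\tilde r_n, \tag{2.1}
$$
where $\mathbb T_\beta$ truncates to $[-\beta,\beta]$ and $\beta_n>0$ is deterministic. A *version* is a measurable choice of the minimizer.

Put $\omega_n(x)=t_{k+1}-t_{k-M}$ for $x\in[t_k,t_{k+1})$, $0\le k<K$, and $\omega_n(x)=\infty$ outside $[t_0,t_K)$. The mesh condition of [9, 14] is
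$$
\mu\{\omega_n>\eta\}\to0\quad\text{a.s., for every }\eta>0. \tag{2.2}
$$

For the given $g$, the estimator is *strongly universally consistent* if $\|r_n-r\|\to0$ a.s. for every law of $(X,Y)$ with $Y\in\mathcal Y$ and $\mathbf EY^2<\infty$. It is *weakly universally consistent* if this holds in probability. When discussing these notions we take $\mathcal Y$ unbounded, and choose the unit so that $\mathcal Y\cap[-1,1]$ contains two points $y_0\ne y_1$. For $\ell\ge1$ let
$$
\gamma(\ell)=\inf\{g(y):y\in\mathcal Y,\ |y|\le\ell\}.
$$
With $1/0=\infty$, our conditions on a sequence of integers $d_n$ are
$$
\beta_n\to\infty\quad\text{and}\quad\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac{d_n\beta_n^2}{n\,\gamma(\varepsilon\beta_n)}=0, \tag{C1}
$$
$$
\beta_n\to\infty\quad\text{and}\quad\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac{d_n\beta_n^2}{n}\sup_{1\le\ell\le\varepsilon\beta_n}\frac{\log(e\varepsilon\beta_n/\ell)}{\gamma(\ell)}=0. \tag{C2}
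$$
Both expressions are nondecreasing in $\varepsilon$. Condition (C2) implies (C1), which implies $d_n\beta_n^2/n\to0$. If $\inf g>0$, their second parts reduce to $d_n\beta_n^2/n\to0$ for (C1) and $d_n\beta_n^2\log\beta_n/n\to0$ for (C2).

## 3. Results

**Theorem 3.1.** *Let the knots and degrees be deterministic, with $\omega_n(x)\to0$ for every $x$ and $d_n=K_n+M_n\ge\log n$. The following are equivalent.*

1. *Condition (C1) holds.*
2. *Every version of $r_n$ is strongly universally consistent.*
3. *Some version of $r_n$ is weakly universally consistent.*

**Theorem 3.2.** *Let $d_n\ge\log n$. Call a rule admissible if $K+M\le d_n$ for large $n$ and (2.2) holds under every law. The following are equivalent.*

1. *Condition (C2) holds.*
2. *For every admissible rule, every version of $r_n$ is strongly universally consistent.*
3. *For every admissible rule, some version of $r_n$ is weakly universally consistent.*

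For bounded $Y\ge0$, let $r_n^*$ be $\tilde r_n$ truncated to $[0,Z_n^*]$. Here $Z_n^*$ is the largest uncensored response. If $Z$ is bounded, one may instead take $Z_n^*=\max_{i\le n}Z_i$, which gives the estimator of [14].

**Theorem 3.3.** *Let $d_n\to\infty$. If $d_n=o(n)$, then $\|r_n^*-r\|\to0$ a.s. for every bounded $Y\ge0$, every positive $g$, every rule satisfying $K+M\le d_n$ and (2.2), and every version. If $d_n\ne o(n)$, there are an uncensored law and such a rule for which no version converges in probability.*

The next theorem is the main tool. It is not specific to splines, and it assumes no integrability.

**Theorem 3.4.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. with an arbitrary law $P$. Let $V$ be a linear space of real measurable functions, of dimension at most $d$. Write $n=m+k$ with integers $m,k\ge1$, and let $s>0$. With probability at least $1-e^{-s}$ there is a measurable function $u$, depending on the sample and with values in $[0,1]$, such that*
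$$
\|u\|_{L_2(P)}\le\sqrt{\frac dm}+\sqrt{\frac{8s+1}{k}}
\quad\text{and}\quad
\sum_{i=1}^nf(\xi_i)^2\ge m\int(1-u)^2f^2\,dP\ \text{ for all }f\in V. \tag{3.1}
$$

**Corollary 3.5.** *Let $S$ be a deterministic linear space of measurable functions of $x$, of dimension at most $d$. With $m,k,s$ as above, put $\alpha=\sqrt{(d+1)/m}+\sqrt{(8s+1)/k}$.*

*(a) With probability at least $1-e^{-s}$, for all $f\in S$ and all $\beta,\gamma>0$,*
$$
\|\mathbb T_\beta f-\mathbb T_\beta r\|\le\sqrt{\frac nm}\,\|f-r\|_n+2\beta\Big(\frac{\alpha^2}{\gamma}+\mathbf P\{g(Y)<\gamma\}\Big)^{1/2}.
$$

*(b) Suppose $|Y|\le\beta$ and $g\ge\gamma>0$, and take $S_n=S$, $\beta_n=\beta$ in (2.1). There is an absolute constant $C$ such that, with probability at least $1-2e^{-s}$,*
$$
\|r_n-r\|^2\le4\inf_{f\in S}\|f-r\|_n^2+C\,\frac{\beta^2(d+s)}{n\gamma^2}.
$$

For example, in (b) let $X\in[0,1)$ and let $r$ be Hölder of order $p$. Take a fixed degree $M\ge p$, $K\asymp n^{1/(2p+1)}$ equal knot intervals and $s=2\log n$. The uniform approximation error is $O(K^{-p})$, so
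$$
\|r_n-r\|^2=O\big(n^{-2p/(2p+1)}\big)\quad\text{a.s.}
$$
This is the optimal rate of Stone [22], with no logarithm and for every design law on $[0,1)$.

### 3.1. The Gram matrix inequality

*Proof of Theorem 3.4.* Let $v=(f_1,\dots,f_d)^\top$, where the $f_l$ span $V$, and put $A_j=\sum_{i\le j}v(\xi_i)v(\xi_i)^\top$. Fix $\rho>0$.

**Step 1: the weights.** For $m\le j\le n$, maximize over positive definite matrices $Q$ the function
$$
\log\det Q+m\int\frac{v^\top Qv}{1+v^\top Qv}\,dP-\operatorname{tr}\big((A_j+\rho I)Q\big).
$$
It is continuous, strictly concave and at most $\log\det Q-\rho\operatorname{tr}Q+m$. Hence it has a unique maximizer $Q_j$. This is a continuous function of $A_j$, so it is symmetric in $\xi_1,\dots,\xi_j$. Put
$$
q_j=v^\top Q_jv,\qquad u_j=\frac{q_j}{1+q_j},\qquad a_j=\int u_j\,dP,\qquad b_j=\int u_j^2\,dP .
$$
We may differentiate under the integral, because $|v|^2/(1+v^\top Qv)^2$ is bounded, locally uniformly in $Q$. This gives
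$$
A_j+\rho I=Q_j^{-1}+m\int(1-u_j)^2vv^\top dP. \tag{3.2}
$$
Since $A_n\succeq A_j$, each $u_j$ satisfies the second part of (3.1), up to the term $\rho I$. We must find $j$ with $b_j$ small.

Multiply (3.2) by $Q_j$ and take the trace. Since $q_j(1-u_j)^2=u_j(1-u_j)$,
$$
\sum_{i\le j}q_j(\xi_i)\le d+m(a_j-b_j),\qquad 0\le a_j-b_j\le\tfrac14 . \tag{3.3}
$$

**Step 2: adding one observation.** We claim that
$$
u_j(\xi_{j+1})\le q_{j+1}(\xi_{j+1}). \tag{3.4}
$$
Let $\theta=q_j(\xi_{j+1})$ and $\theta'=q_{j+1}(\xi_{j+1})$. Only the case $\theta>\theta'>0$ needs proof. Subtract (3.2) at $j$ from (3.2) at $j+1$, multiply by $Q_j-Q_{j+1}$ and take the trace:
$$
\theta-\theta'=\operatorname{tr}\big[(Q_{j+1}^{-1}-Q_j^{-1})(Q_j-Q_{j+1})\big]+m\int\Big[\frac1{(1+q_{j+1})^2}-\frac1{(1+q_j)^2}\Big](q_j-q_{j+1})\,dP .
$$
The integrand is nonnegative. The trace equals $\sum_l(\lambda_l+\lambda_l^{-1}-2)$, where the $\lambda_l>0$ are the eigenvalues of $Q_{j+1}^{-1}Q_j$. The largest of them is at least $\theta/\theta'>1$. Therefore
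$$
\theta-\theta'\ge\frac\theta{\theta'}+\frac{\theta'}\theta-2=\frac{(\theta-\theta')^2}{\theta\theta'} .
$$
This gives $\theta'\ge\theta/(1+\theta)$, which is (3.4).

**Step 3: conditioning in both directions.** In this step sums and products over $j$ run over $m\le j<n$. Put $\zeta_j=u_j(\xi_{j+1})$ and $B=\sum b_j$. Given $\xi_1,\dots,\xi_j$, the variable $\zeta_j$ has mean $a_j$ and second moment $b_j$.

Let $\mathcal G_j$ be the $\sigma$-field of events of the sample that are invariant under permutations of the first $j$ observations. These $\sigma$-fields decrease in $j$, and $\zeta_j$ is $\mathcal G_j$-measurable. By (3.4), exchangeability and (3.3),
$$
c_j:=\mathbf E(\zeta_j\mid\mathcal G_{j+1})\le\frac1{j+1}\sum_{i\le j+1}q_{j+1}(\xi_i)\le\frac dm+a_{j+1}-b_{j+1}.
$$
Sum over $j$ and shift the index, using the second part of (3.3). We obtain
$$
B\le D+\sum(a_j-c_j),\qquad D=\frac{kd}m+\frac14. \tag{3.5}
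$$

For $0<\tau<1$ we have
$$
\mathbf E\prod(1+\tau\zeta_j)e^{-\tau c_j}\le1,\qquad
\mathbf E\prod(1+\tau\zeta_j)^{-1}e^{\tau a_j-\tau^2b_j}\le1 .
$$
For the first inequality, condition on $\mathcal G_{m+1},\dots,\mathcal G_n$ in turn and use $1+x\le e^x$. For the second, integrate out $\xi_n,\xi_{n-1},\dots$ in turn and use $(1+x)^{-1}\le1-x+x^2$ for $x\ge0$. The Cauchy–Schwarz inequality now gives
$$
\mathbf E\exp\Big\{\frac\tau2\sum(a_j-c_j)-\frac{\tau^2}2B\Big\}\le1 .
$$
So $\sum(a_j-c_j)\le\tau B+2s/\tau$ with probability at least $1-e^{-s}$. On this event, (3.5) yields
$$
B\le\frac{D+2s}{1-\tau}+\frac{2s}\tau .
$$
The best deterministic $\tau$ makes the right side $(\sqrt{D+2s}+\sqrt{2s})^2$. Some $j$ has $b_j\le B/k$, and for this $j$,
$$
\sqrt{b_j}\le\sqrt{d/m}+\sqrt{(8s+1)/k}.
$$

**Step 4: removing $\rho$.** With probability at least $1-e^{-s}$, the event of Step 3 occurs for infinitely many $\rho\in\{1,\frac12,\frac13,\dots\}$. For such a sample we have $\rho_l\downarrow0$ and functions $u^{(l)}$ that obey the norm bound and
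$$
m\int(1-u^{(l)})^2(z^\top v)^2dP\le z^\top A_nz+\rho_l|z|^2,\qquad z\in\mathbb R^d .
$$
By weak compactness in $L_2(P)$ and Mazur's lemma, suitable convex combinations of the tails of $(u^{(l)})$ converge almost everywhere to some $u$. Both constraints are convex in $u$, so Fatou's lemma gives (3.1). ∎

**Remark 3.6.** The coefficient $1$ of $\sqrt{d/m}$ cannot be lowered. Let $P$ be standard Gaussian on $\mathbb R^d$ and let $V$ consist of the linear forms. Let $d/n\to y\in(0,1)$, $k\to\infty$ and $k=o(n)$, with $s$ fixed. Suppose $u$ satisfies the second part of (3.1), and put $w=(1-u)^2$.

For symmetric $H$ we have $\operatorname{Var}(v^\top Hv)=2\|H\|_F^2$. Hence $\int wvv^\top dP-(\int w\,dP)I$ has Frobenius norm at most $\sqrt2$, and at most $2/\eta^2$ of its eigenvalues are below $-\eta$. By the Marchenko–Pastur law [15], a positive proportion of the eigenvalues of $A_n/n$ are below $(1-\sqrt y)^2+\eta$. It follows that $\|1-u\|_{L_2(P)}\le1-\sqrt y+o(1)$, so $\|u\|_{L_2(P)}\ge\sqrt y-o(1)$ in probability.

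*Proof of Corollary 3.5.* (a) Apply Theorem 3.4 to $\xi=(X,Y,\delta)$ and $V=\{\sqrt W f(X):f\in S+\mathbb Rr\}$. The function $\Delta=\mathbb T_\beta f-\mathbb T_\beta r$ satisfies $|\Delta|\le\min(|f-r|,2\beta)$. Therefore
$$
\|\Delta\|=\|\sqrt W\Delta\|_{L_2(P)}\le\|(1-u)\sqrt W(f-r)\|_{L_2(P)}+2\beta\|u\sqrt W\|_{L_2(P)} .
$$
The first term is at most $\sqrt{n/m}\,\|f-r\|_n$. Splitting according to whether $g(Y)\ge\gamma$ gives $\int u^2W\,dP\le\alpha^2/\gamma+\mathbf P\{g(Y)<\gamma\}$.

(b) Let $\epsilon=Y-r(X)$, and let $f^*$ be a $\|\cdot\|_n$-projection of $r$ on $S$. Then
$$
\|\tilde r_n-r\|_n^2=\|f^*-r\|_n^2+\sup\{\langle\epsilon,f\rangle_n^2:f\in S,\ \|f\|_n\le1\}.
$$
Let $\Pi$ be the Euclidean projection on $\{(f(X_i))_{i:\delta_i=0}:f\in S\}$. Since $W_i\ge1$ when $\delta_i=0$, the supremum is at most $n^{-1}|\Pi(W_i\epsilon_i)_{i:\delta_i=0}|^2$.

Given all the pairs $(X_i,1_{\{\delta_i=0\}})$, the projection $\Pi$ is fixed. The $W_i\epsilon_i$ are then independent, centred and bounded by $2\beta/\gamma$. Apply Hoeffding's inequality on a $\frac12$-net, with at most $5^d$ points, of the unit sphere of the range of $\Pi$. With probability at least $1-e^{-s}$, the supremum is at most $32\beta^2(d\log5+s)/(n\gamma^2)$. Combine this with (a) for $m=\lceil n/2\rceil$. ∎

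### 3.2. Sufficiency of the conditions

Let $\mathcal I(D)$ be the class of unions of at most $D$ intervals. Using independent randomization at the atoms of $\mu$, write $X_i=F^{-1}(U_i)$, where $F^{-1}$ is the quantile function of $\mu$ and the $U_i$ are uniform. Divide $(0,1)$ into $N$ equal *cells*. For $A\in\mathcal I(D)$, the set $\{z:F^{-1}(z)\in A\}$ lies between two unions of cells that differ by at most $2D$ cells.

**Lemma 3.7.** *If $D_n=o(n)$ and $\psi$ is an integrable function of $(X,Y,\delta)$, then*
$$
\sup_{A\in\mathcal I(D_n)}\Big|\frac1n\sum_{i\le n}\psi_i1_A(X_i)-\mathbf E\,\psi1_A(X)\Big|\to0\quad\text{a.s.}
$$

*Proof.* By truncation, the strong law and linearity, we may assume $0\le\psi\le1$. Take $N=\lceil\sqrt{nD_n}\rceil$. The supremum is at most $\Sigma_n+2D_n/N$, where $\Sigma_n$ is the sum over the cells of the corresponding absolute deviations. We have $\mathbf E\Sigma_n\le\sqrt{N/n}$, and changing one observation changes $\Sigma_n$ by at most $2/n$. McDiarmid's inequality and the Borel–Cantelli lemma give $\Sigma_n\to0$ a.s. ∎

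**Lemma 3.8.** *If $\mathbf EY^2<\infty$, $K+M\le d_n=o(n)$ and (2.2) holds, then $\|\tilde r_n-r\|_n\to0$ a.s.*

*Proof.* Take a continuous, compactly supported $\varphi$ with $\|\varphi-r\|\le\eta$, and put $\varphi_n=\sum_j\varphi(t_j)B_j$, as in [9]. By (S1), $|\varphi_n|\le\sup|\varphi|$, and there is $\eta'>0$ such that $|\varphi_n-\varphi|\le\eta$ on $\{\omega_n\le\eta'\}$.

The set $\{\omega_n>\eta'\}$ belongs to $\mathcal I(d_n+2)$. Its weighted empirical measure tends to zero, by (2.2) and Lemma 3.7 with $\psi=W$. Hence $\limsup\|\varphi_n-r\|_n\le2\eta$. Thus $\inf_{f\in S_n}\|f-r\|_n\to0$ a.s.

With $\epsilon=Y-r(X)$, it follows that $\|Y-\tilde r_n\|_n\le\|\epsilon\|_n+o(1)$. So eventually $\|\tilde r_n\|_n\le R_0:=\|Y\|+\|\epsilon\|+1$, and
$$
\|\tilde r_n-r\|_n^2\le2\langle\epsilon,\tilde r_n\rangle_n-2\langle\epsilon,r\rangle_n+o(1).
$$
The strong law gives $\langle\epsilon,r\rangle_n\to0$. For fixed $\ell$, (S2) and Lemma 3.7 with $\psi=W\epsilon$ give
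$$
\langle\epsilon,\mathbb T_\ell\tilde r_n\rangle_n=\int_0^\ell\big\langle\epsilon,1_{\{\tilde r_n>z\}}-1_{\{\tilde r_n<-z\}}\big\rangle_n\,dz\to0 .
$$
Finally,
$$
|\langle\epsilon,\tilde r_n-\mathbb T_\ell\tilde r_n\rangle_n|\le R_0\|\epsilon1_{\{|\tilde r_n|>\ell\}}\|_n\le R_0\big(\|\epsilon1_{\{\epsilon^2>\ell\}}\|_n^2+R_0^2/\ell\big)^{1/2}.
$$
Let $n\to\infty$ and then $\ell\to\infty$. ∎

*Proof of Theorem 3.1, 1 ⇒ 2.* Fix a small $\varepsilon>0$. Apply Corollary 3.5(a) with $m=\lceil n/2\rceil$, $s=2\log n$ and $\gamma=\gamma(\varepsilon\beta_n)$. Since $d_n\ge\log n$, we have $\alpha^2\le Cd_n/n$. Almost surely, for large $n$,
$$
\|r_n-\mathbb T_{\beta_n}r\|\le\sqrt2\,\|\tilde r_n-r\|_n+2\Big(\frac{Cd_n\beta_n^2}{n\gamma(\varepsilon\beta_n)}+\beta_n^2\,\mathbf P\{|Y|>\varepsilon\beta_n\}\Big)^{1/2}.
$$
Both $\beta_n^2\mathbf P\{|Y|>\varepsilon\beta_n\}$ and $\|\mathbb T_{\beta_n}r-r\|$ tend to zero, because $\mathbf EY^2<\infty$. Use Lemma 3.8 and let $\varepsilon\downarrow0$. ∎

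*Proof of Theorem 3.2, 1 ⇒ 2.* We first show that
$$
\beta_n^2\sup_{A\in\mathcal I(3d_n)}\big\{\mu(A)-4\|1_A\|_n^2\big\}\to0\quad\text{a.s.} \tag{3.6}
$$
Fix $\eta\in(0,1)$ and use $N=\lceil d_n\beta_n^2/\eta\rceil$ cells. Call a cell $c$ *poor* if $n^{-1}\sum_iW_i1_{\{U_i\in c\}}<1/(4N)$. If fewer than $d_n$ cells are poor, the supremum in (3.6) is at most $7d_n/N\le7\eta/\beta_n^2$.

Let $\bar Y=\max(|Y|,1)$. Let $\ell_c$ be a median of $\bar Y$ given $U\in c$, and put
$$
\psi^c=\gamma(\ell_c)\,W1_{\{U\in c,\ \bar Y\le\ell_c\}}.
$$
These variables lie in $[0,1]$, have disjoint supports and satisfy $\mathbf E\psi^c\ge\gamma(\ell_c)/(2N)$. If all cells of a family $\mathcal C$ are poor, the sample mean of $\sum_{c\in\mathcal C}\psi^c$ is at most half its expectation. By Chernoff's bound, this has probability at most $\prod_{c\in\mathcal C}\pi_c$, where $\pi_c=\exp\{-n\gamma(\ell_c)/(16N)\}$. Consequently
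$$
\mathbf P\{\text{at least }d_n\text{ cells are poor}\}\le\Big(\frac e{d_n}\sum_c\pi_c\Big)^{d_n}. \tag{3.7}
$$

By (C2) there is $\varepsilon>0$ such that, for large $n$, we have $n\gamma(\ell)/(16N)\ge3\log(\varepsilon\beta_n/\ell)$ whenever $1\le\ell\le\varepsilon\beta_n$. Thus $\pi_c\le\min\{1,\ell_c/(\varepsilon\beta_n)\}^3$. Since $\ell_c$ is a median,
$$
\sum_c\pi_c\le2N\,\mathbf E\min\{1,\bar Y/(\varepsilon\beta_n)\}^3=o(N/\beta_n^2)=o(d_n),
$$
by dominated convergence. So (3.7) is eventually at most $e^{-2d_n}\le n^{-2}$. This proves (3.6).

Now let $h$ be a step function with finitely many pieces. For large $n$, we have $|r_n-h|\le\min(|\tilde r_n-h|,2\beta_n)$. By (S2), the sets $\{|\tilde r_n-h|^2>z\}$ belong to $\mathcal I(3d_n)$ for large $n$. Integrating (3.6) over $0<z<4\beta_n^2$ gives
$$
\|r_n-h\|^2\le4\|\tilde r_n-h\|_n^2+o(1).
$$
By Lemma 3.8, $\limsup\|r_n-r\|\le3\|r-h\|$ a.s. Step functions are dense in $L_2(\mu)$, which completes the proof. ∎

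*Proof of the first part of Theorem 3.3.* Since $g>0$, $Z_n^*$ increases a.s. to a finite constant $b$ with $Y\le b$ a.s. For a step function $h$ with values in $[0,b]$,
$$
|r_n^*-h|\le\min(|\tilde r_n-h|,b)+b-Z_n^*.
$$
Integrate over level sets as above, using Lemma 3.7 with $\psi=W$ in place of (3.6). This gives $\|r_n^*-h\|\le\|\tilde r_n-h\|_n+o(1)$. Conclude by Lemma 3.8 and density. ∎

**Remark 3.9.** These three proofs use the definition of $\tilde r_n$ only through the inequality $\|Y-\tilde r_n\|_n\le(1+o(1))\inf_{f\in S_n}\|Y-f\|_n$. They therefore remain valid when $g$ is replaced by an estimate $\hat g_n$ with $\max_{i:\delta_i=0}|\hat g_n(Z_i)/g(Z_i)-1|\to0$ a.s. If $\inf g>0$, any strongly uniformly consistent estimate has this property.

### 3.3. Necessity of the conditions

In Theorems 3.1 and 3.2 the implication 2 ⇒ 3 is trivial. If $\beta_n$ has a bounded subsequence, a constant response of large modulus defeats the estimator. So assume $\beta_n\to\infty$.

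A *layer* is a finite set of real points, each with a mass and a response in $\mathcal Y$. Its *cost* is the sum of mass $\times\,(1+\text{response}^2)$ over its points. A law *contains* the layer if $X$ takes each of these points with the stated mass, and $Y$ then equals the stated response. When the relevant condition fails, we shall find $c'>0$ with the following property.

**(P)** For every finite set $E$ and every $\eta>0$, there are arbitrarily large $n$ and a layer disjoint from $E$, of cost at most $\eta$, such that the following holds. Under any law containing the layer, there is an event of probability at least $\frac12$ on which every version has $\|r_n-r\|^2\ge c'$, unless some $X_i$ lies outside both $E$ and the layer.

Property (P) rules out weak universal consistency. Indeed, put $n_0=1$ and choose sizes $n_1<n_2<\cdots$ and layers successively. At step $j$, let $E$ consist of $0$ and the earlier layers, and take $\eta=2^{-j-2}/n_{j-1}$. Put the remaining mass at $0$, with response $y_0$. Then $\mathbf EY^2<\infty$. A sample of size $n_j$ meets a later layer with probability at most $\frac14$. Hence $\mathbf P\{\|r_{n_j}-r\|^2\ge c'\}\ge\frac14$ for every $j$.

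Layers are built from *blocks*. Fix $n$, a degree $M$, a value $y\in\mathcal Y$ and a bounded interval with nonempty interior, and write $\beta=\beta_n$. A block consists of the following distinct interior points of the interval:

* $2M$ *outer* points of equal mass, with response $y$;
* two *inner* points $z_0,z_1$, where $z_l$ has response $y_l$ and mass $3/(ng(y_l))$.

We take $z_1$ so close to $z_0$ that, for every polynomial $p$ of degree at most $M$,
$$
p(z_0)=y_0,\ p(z_1)=y_1\quad\Longrightarrow\quad|p|\ge\beta\text{ at $M$ or more outer points}. \tag{3.8}
$$
This is possible because the polynomials bounded by $\beta$ at $M+1$ of the outer points have uniformly bounded derivatives on the interval. The probability that some inner point of a given block has no uncensored observation is at most $2e^{-3}<\frac1{10}$.

*Proof of Theorem 3.1, 3 ⇒ 1.* Suppose the limit in (C1) exceeds some $c\in(0,1)$, and fix $\varepsilon\le\frac12$. For infinitely many $n$ there is $y\in\mathcal Y$ with
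$$
|y|\le\varepsilon\beta,\qquad d\beta^2>c\,n\,g(y),
$$
where we drop the index $n$.

The mesh assumption forces $K/M\to\infty$. Indeed, any two fixed points eventually lie in knot intervals whose indices differ by more than $M$.

Each group of $M+1$ consecutive knot intervals contains a nonempty one. Choose one from every second group, so that the chosen indices differ by more than $M$. Discard those whose index is within $M$ of the index of a knot interval meeting $E$. At most $2|E|$ are discarded, so for large $n$ at least $d/(5M)$ remain. Put
$$
\sigma=\frac c{100\beta^2},\qquad J=\Big\lceil\frac{10\,n\sigma g(y)}M\Big\rceil\le\frac d{10M}+1\le\frac d{5M}.
$$
Place a block of total outer mass $\sigma/J$ in each of $J$ remaining intervals. Since $J/n\le10\sigma+1/n$, this layer has cost at most $\varepsilon^2+o(1)$.

Call a block *good* if both inner points have an uncensored observation and its outer points have fewer than $M$ uncensored observations in total. The expected number of the latter is at most $M/10$. So each block is good with probability at least $\frac45$. By Markov's inequality, at least half of the blocks are good with probability at least $\frac35$.

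Suppose all $X_i$ lie in $E$ or the layer. By (S1), the B-splines active on a chosen interval vanish at all design points outside it, and on it they generate every polynomial of degree at most $M$. A good block has at most $M+1$ distinct uncensored design points. Hence every minimizer interpolates their responses.

By (3.8), $|r_n|=\beta$ on at least half of the outer mass of each good block, while $|r|\le\beta/2$ there. Therefore
$$
\|r_n-r\|^2\ge\frac\sigma4\cdot\frac{\beta^2}4=\frac c{1600}.
$$
As $\varepsilon$ is arbitrarily small, (P) holds. This proof did not use $d_n\ge\log n$. ∎

*Proof of Theorem 3.2, 3 ⇒ 1.* Start from linear splines on a regular grid of $\lfloor d/2\rfloor-1$ intervals covering $[-\sqrt d,\sqrt d)$. This rule is admissible. If (C1) fails, the preceding proof applies to it. So assume that (C1) holds and that the limit in (C2) exceeds some $c\in(0,1)$.

Fix $\varepsilon\le\frac12$. For infinitely many $n$ there are $\ell\in[1,\varepsilon\beta]$ and $y\in\mathcal Y$ with
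$$
|y|\le\ell,\qquad d\beta^2\Lambda>c\,n\,g(y),\qquad\text{where }\Lambda=\log(e\varepsilon\beta/\ell)\ge1 .
$$
Put
$$
\sigma=\frac c{100\beta^2},\qquad J=\Big\lceil\frac{2n\sigma g(y)}\Lambda\Big\rceil,\qquad N=J\lceil20e^\Lambda\rceil .
$$
By (C1), $n\sigma\to\infty$. Hence $J\le\min(d/8,\,3n\sigma)$ for large $n$.

In the interior of one grid interval, take $N$ disjoint closed intervals avoiding $E$. In each, place a block with $M=1$ and total outer mass $\sigma/J$. The outer mass of the layer is $\sigma\lceil20e^\Lambda\rceil\le\varepsilon/(\beta\ell)$, and its inner mass is $O(N/n)=O(1/\beta)$. The cost is thus at most $2\varepsilon^2+o(1)$.

At this sample size, the rule selects the first $J$ blocks with no uncensored outer observation, or all such blocks if there are fewer. It adds a double knot at both ends of each selected interval. Then $K+M\le d/2+4J\le d$. At sample sizes not used in the construction of the law, it keeps the grid. The rule is admissible.

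A given block has no uncensored outer observation with probability $(1-\sigma g(y)/J)^n\ge e^{-\Lambda}$. These events are pairwise negatively correlated, and their expected number is at least $20J$. By Chebyshev's inequality, $J$ blocks are selected with probability at least $\frac9{10}$.

Exchanging the inner pairs of two blocks changes neither the law of the uncensored data nor the selection. So the expected number of selected blocks that lack an uncensored observation at some inner point is at most $J/10$. Altogether, with probability at least $\frac7{10}$, at least $J/2$ selected blocks have uncensored observations at both inner points.

On a selected interval the spline is an unconstrained linear function. If all $X_i$ lie in $E$ or the layer, every minimizer therefore interpolates the two inner points of each of these blocks. As before, (3.8) gives $\|r_n-r\|^2\ge c/1600$. This is (P). ∎

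*Proof of the second part of Theorem 3.3.* Let $X$ be uniform on $[0,1)$ and let $Y$ be an independent Bernoulli$(\frac12)$ variable, with no censoring. Use linear splines on $[0,1)$ with double knots at the multiples of $1/J$, where $J=\min(\lfloor d_n/2\rfloor,n)$. Then $K+M=2J\le d_n$, and (2.2) holds.

Along a subsequence, $J\asymp n$. With probability bounded away from zero, a given knot interval then contains exactly two observations, both with response $0$. On such an interval $r_n^*=0$, whereas $r=\frac12$. So $\mathbf E\|r_n^*-r\|^2$ does not tend to zero. Since the error is bounded, it does not tend to zero in probability. ∎

## 4. Study of censorship models

In this section the censoring variables are independent of $(X,Y)$. We keep the mesh condition, $d_n\ge\log n$ and $\beta_n\to\infty$.

### 4.1. Right censored case

Let $Z=\min(Y,R)$ and $\mathcal Y=[0,\infty)$, so that $\gamma(\ell)=\mathbf P(R\ge\ell)$. If $R$ is finite, $g$ is not bounded away from zero.

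For Weibull censoring, $g(y)=\exp\{-(y/b)^a\}$. Both (C1) and (C2) are then equivalent to
$$
\beta_n^a\le C\log(n/d_n)\quad\text{for some }C>0\text{ and all large }n.
$$
In particular, no truncation level that grows like a power of $n$ gives universal consistency.

For Pareto censoring, $g(y)=(1+y)^{-a}$. Since $x^a\log(e/x)$ is bounded on $(0,1]$, both conditions are equivalent to
$$
d_n\beta_n^{2+a}=O(n).
$$
In these two models, choosing the knots from the data costs nothing. For complete data it costs exactly the factor $\log\beta_n$.

### 4.2. Mixed censored case

Let $Z=\max(\min(Y,R),L)$. In the doubly censored model, the theorems apply with $g(y)=\mathbf P(L\le y\le R)$, provided this is positive on $\mathcal Y$. In the twice censored model, $g(y)=\mathbf P(L<y)\,\mathbf P(R\ge y)$. Assume that $R$ is unbounded.

If $\mathcal Y=[I,\infty)$ with $0\le I<1$ and $\mathbf P(L<I)>0$, then $\gamma(\ell)$ is within a constant factor of $\mathbf P(R\ge\ell)$. Left censoring then leaves the conditions of Section 4.1 unchanged.

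If $\mathcal Y=(0,\infty)$ and $L$ is Weibull, as in some of the simulations of [14], then $g$ is positive but $\gamma\equiv0$. By Theorem 3.1, no deterministic choice of knots, degrees and truncation levels satisfying its hypotheses is universally consistent. By Theorem 3.3, the estimate truncated at the largest uncensored response still converges almost surely for every bounded $Y$, as soon as $d_n=o(n)$.

## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *Proc. 64th IEEE Symposium on Foundations of Computer Science*, (2023).

[2] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, **41**, (2012), 1704–1721.

[3] C. de Boor. *A Practical Guide to Splines*, revised edition. Springer, New York, (2001).

[4] M. Boukeloua and F. Messaci. Asymptotic normality of kernel estimators based upon incomplete data. *J. Nonparametr. Stat.*, **28**, (2016), 469–486.

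[5] A. Cohen, M. A. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, **13**, (2013), 819–834.

[6] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *Proc. Innovations in Theoretical Computer Science*, (2015), 181–190.

[7] L. Devroye and A. Krzyżak. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *J. Statist. Plann. Inference*, **23**, (1989), 71–82.

[8] J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. System Sci.*, **64**, (2002), 76–102.

[9] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York, (2002).

[10] K. Kebabi, I. Laroussi and F. Messaci. Least squares estimators of the regression function with twice censored data. *Statist. Probab. Lett.*, **81**, (2011), 1588–1593.

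[11] M. Kohler. Universally consistent regression function estimation using hierarchical B-splines. *J. Multivariate Anal.*, **68**, (1999), 138–164.

[12] M. Kohler, K. Máthé and M. Pintér. Prediction from randomly right censored data. *J. Multivariate Anal.*, **80**, (2002), 73–100.

[13] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, (2015), 12991–13008.

[14] I. Laroussi. B-spline estimate of the regression function under general censorship model. *Jordan J. Math. Stat.*, **17**(1), (2024), 179–197.

[15] V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.*, **1**, (1967), 457–483.

[16] J. Mourtada, T. Vaškevičius and N. Zhivotovskiy. Distribution-free robust linear regression. *Math. Stat. Learn.*, **4**, (2021), 253–292.

[17] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, **166**, (2016), 1175–1194.

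[18] V. Patilea and J.-M. Rolin. Product-limit estimators of the survival function with twice censored data. *Ann. Statist.*, **34**, (2006), 925–938.

[20] N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, **41**, (2013), 3081–3111.

[21] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, **5**, (1977), 595–645.

[22] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, **10**, (1982), 1040–1053.

[23] B. W. Turnbull. Nonparametric estimation of a survivorship function with doubly censored data. *J. Amer. Statist. Assoc.*, **69**, (1974), 169–173.
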